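\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathcal{U}}

\begin{document}

\title{One Snapshot of a Noisy Recurrent Neural Network\\ Determines Its Entire Input History}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous-time stochastic recurrent neural network (SRNN) has finitely many neurons and forgets its past exponentially fast. We prove that the law of its hidden state at one instant nevertheless determines the input signal on the whole infinite past. This holds for all the standard sigmoids, every nondegenerate noise, inputs of any bounded amplitude and almost every weight matrix, provided that there are at least three distinct leak rates. The input is recovered by an explicit formula from the mean responses of exponential observables. When only $N$ independent copies of the network are observed, the optimal recovery error lies between two negative powers of $\log N$. We also exhibit one tanh SRNN, with eleven neurons and weights in $\{0,\pm1\}$, whose outputs are dense among all fading memory functionals when only the readout is trained. Without noise, neither the recovery nor the density is possible.

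\medskip
\noindent{\bf Keywords:} Recurrent Neural Networks, Nonlinear Response, Inverse Problems, Reservoir Computing, Universal Kernels
\end{abstract}

\tableofcontents

\section{Introduction}

A recurrent neural network compresses a signal into a state with finitely many coordinates. If the network is noisy and its outputs are ensemble averages, then the readout sees the probability law of that state.

Lim \cite{lim} studied these outputs by nonequilibrium response theory. For small inputs, he expanded them in a family of iterated integrals of the signal, the \emph{response feature}. He concluded that an SRNN with frozen hidden weights can be viewed as a kernel machine for this feature. The expansion bounds from above what a network can compute. It does not tell us how much of the feature a given network retains. This leaves two questions.
\begin{itemize}
\item[(Q1)] \emph{How much of the input survives in the state distribution of one fixed network, and how can it be read back?}
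\item[(Q2)] \emph{Can one fixed network, with only its readout trained, be a universal kernel machine?}
\end{itemize}
One might expect little to survive. The signal has infinitely many degrees of freedom in every time window, and the noise makes the dynamics mix exponentially fast. We show that typically the whole signal survives, and that the answer to (Q2) is yes.

Section \ref{s:model} gives the model, earlier work and our contributions. Section \ref{s:ideas} explains the mechanisms informally, Section \ref{s:main} states the results, and Section \ref{s:concl} concludes. All proofs are in the Supplementary Material ({\bf SM}).

\section{Stochastic Recurrent Neural Networks (SRNNs)}\label{s:model}

\subsection{Model}

Fix any $M>0$. Let $\UU$ be the set of measurable inputs $u:(-\infty,0]\to[-M,M]^m$, identified up to null sets. With the weak$^*$ topology of $L^\infty$, it is a compact metrizable space. We call the elements of $C(\UU)$ \emph{fading memory functionals}.

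\begin{defn}[SRNN]
The hidden state $h_t\in\RR^n$ solves
\begin{equation}\label{sde}
dh_t=\big(-\Gamma h_t+a(Wh_t+b)+Cu_t\big)\,dt+\sigma\,dB_t,\qquad t\le0.
\end{equation}
Here $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ has positive entries, the \emph{leak rates}. The activation $a:\RR\to\RR$ is bounded and Lipschitz and acts componentwise. The matrix $\sigma$ is invertible and $B$ is an $n$-dimensional Brownian motion. The network has been running since $t=-\infty$ (Lemma \ref{l:exist}). Its \emph{snapshot} $\mu^u$ is the law of $h_0$, and its output for a readout $f$ is
\[
F_f[u]=\EE f(h_0)=\int f\,d\mu^u .
\]
\end{defn}

This is the input-affine model of \cite{lim}, with a diagonal leak matrix. Inputs supported in $[-T,0]$ give the finite horizon problem for a network that starts in its unperturbed stationary law.

Every compact subset of $C([-T,0],\RR^m)$ embeds in $\UU$ when $M$ is large. So does the set of bounded, slew-limited signals of Boyd and Chua \cite{boyd}, with its weighted norm. By Tietze's theorem, our approximation results apply to all continuous functionals on these sets.

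\subsection{Related Work}

Universality theorems for recurrent models usually concern a class of networks. Examples are the theorems for linear filter banks \cite{boyd}, liquid state machines \cite{maass} and echo state networks \cite{go18,go21}. For continuous-time RNNs, universality on fading memory filters was recently proved by \'Alvarez-L\'opez, Ortega and Rossmannek \cite{aor}. In all these results the state dimension grows with the accuracy. The same is true of the number of modes in the single-device theorem of \cite{atom}. A fixed deterministic reservoir with finite-dimensional output can be universal \cite{sugiura}, but it must then encode the input discontinuously.

Closest to our setting, Ehlers, Nurdin and Soh \cite{ens} use the state probabilities of a stochastic reservoir as features. They prove universality of classes of finite-state reservoirs of growing size. Nakamura et al.\ \cite{erc} average nonlinear observables over identical copies of a system and observe that this reveals additional functions of the input. They leave open which functions a finite ensemble can extract. Limits imposed by sampling noise are studied in \cite{hu,polloreno}. The idea that independent noise helps a population of identical units goes back at least to \cite{stocks}.

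We borrow three ideas. A high-velocity limit linearizes inverse problems in scattering theory \cite{enss}, and a large exponential tilt plays that role here. Smoothing forces logarithmic instability \cite{mandache,krs}, and our lower bound is an instance of this principle. Our density proof begins with Cybenko's duality argument \cite{cybenko}.

\subsection{Main Contributions}

\begin{itemize}
\item[(1)] We give an explicit formula that recovers the entire input history from one snapshot (Theorem \ref{t:inv}). It applies to generic, fully connected networks with as few as three neurons. Each such network is therefore universal with a static polynomial after the readout (Corollary \ref{c:poly}).
\item[(2)] We show that the optimal error of recovery from $N$ copies is polylogarithmic in $N$ (Theorem \ref{t:rate}).
\item[(3)] We construct an eleven-neuron SRNN that is universal without the polynomial (Theorem \ref{t:univ}). Its own kernel is universal (Corollary \ref{c:kernel}).
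\end{itemize}
Unlike \cite{lim}, we assume neither that the input is small nor that the state stays in a compact set.

\section{Response of SRNNs in the Tails}\label{s:ideas}

\subsection{Preliminaries and Notation}

Variation of constants gives $h=Z+v+g$, where
\begin{equation}\label{dec}
\begin{gathered}
Z_t=\int_{-\infty}^te^{-\Gamma(t-s)}\sigma\,dB_s,\qquad
v_t=\int_{-\infty}^te^{-\Gamma(t-s)}Cu_s\,ds,\\
g_t=\int_{-\infty}^te^{-\Gamma(t-s)}a(Wh_s+b)\,ds .
\end{gathered}
\end{equation}
The paths $v$ and $g$ are bounded and Lipschitz, with deterministic bounds that are uniform over $\UU$. The filtered input $v$ determines $Cu=\dot v+\Gamma v$. The process $Z$ is a stationary Ornstein--Uhlenbeck process, and $S=\operatorname{Cov}(Z_0)$ is positive definite. We put
\[
V=WS,\qquad \gamma=\min_k\gamma_k,\qquad
\Phi^u(\lambda)=\int e^{\lambda\cdot h}\mu^u(dh),\qquad
\Lambda^u(\lambda)=\log\frac{\Phi^u(\lambda)}{\Phi^0(\lambda)} .
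\]
Thus $\Lambda^u(\lambda)$ is the logarithmic response of the observable $e^{\lambda\cdot h}$ to the input $u$. Constants implicit in $\lesssim$ and $O(\cdot)$ are deterministic and never depend on $u$.

\subsection{Key Ideas and Formal Derivations}

This subsection is heuristic, and the proofs do not rely on it.

Take $\lambda=R\theta$ with $R$ large. Weighting by $e^{\lambda\cdot Z_0}$ shifts the pre-activations at time $s$ by $Rc(s)$, where
\begin{equation}\label{pc}
p(s)=e^{\Gamma s}\theta,\qquad c(s)=Vp(s).
\end{equation}
Outside the remote past, neuron $j$ is then saturated, except for an instant near each zero $t$ of $c_j$. The input moves this switching time by about $(Wv_t)_j/(R|\dot c_j(t)|)$, and the observable multiplies the displacement by $Rp_j(t)$. With $\Delta=a(+\infty)-a(-\infty)$, this suggests
\begin{equation}\label{formal}
\Lambda^u(R\theta)=R\,\theta\cdot v_0+\sum_{j}\ \sum_{t<0:\,c_j(t)=0}\frac{\Delta\,p_j(t)}{|\dot c_j(t)|}\,(Wv_t)_j+O(1).
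\end{equation}
So the response in the tails is linear in the input, whatever its amplitude, up to a bounded term from the remote past. It samples $v$ at times that we select through $\theta$. Three leak rates suffice to make one $c_i$ almost tangent to zero at any prescribed time. The corresponding terms then dominate the rest of the sum and the error. This answers (Q1).

For (Q2) we need products of input values at arbitrarily many times, while \eqref{formal} involves boundedly many. We use the harmonics $e^{2kx}$ of $\tanh x$ near $x=-\infty$. After continuation to imaginary tilts, each harmonic oscillates rapidly in time. The covariance of the noise has a kink on the diagonal, and this kink couples harmonics of two different neurons at equal times. The coupled phase is stationary at a time that depends on $k$. Prime numbers let us isolate any finite set of these times.

\section{Main Results}\label{s:main}

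\subsection{Assumptions}

\begin{ass}\label{ass}
\leavevmode
\begin{itemize}
\item[(a)] $|a'(x)|\lesssim(1+x^2)^{-1}$ almost everywhere, and $\Delta=a(+\infty)-a(-\infty)\ne0$.
\item[(b)] The leak rates take at least three distinct values.
\item[(c)] $W$ is invertible and $V=WS$ has no zero entry. For $i\ne j$, no three of the points $(\gamma_k,\log|V_{jk}/V_{ik}|)$ with distinct first coordinates are collinear.
\item[(d)] $C$ is injective.
\end{itemize}
\end{ass}

Part (a) covers the tanh, logistic, erf, arctan, softsign and hard tanh functions. For any $\Gamma$ and $\sigma$, part (c) holds on an open set of matrices $W$ of full measure. Part (d) is necessary for recovering $u$. The size of $W$ is unrestricted. Assumption \ref{ass} is in force in the next subsection only.

\subsection{Recovering the Input from One Snapshot}

Fix a time $\tau<0$ and a neuron $i$. Choose a set $J\ni i$ of three neurons with distinct leak rates, the smallest of which is $\gamma$. For small $\delta>0$, define $\beta_k(\delta)$ by
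\[
E_\delta(s)=\sum_{k\in J}\beta_k(\delta)e^{\gamma_ks},\qquad E_\delta(\delta)=E_\delta(-\delta)=0,\qquad E_\delta''(0)=1 .
\]
Set $\lambda_\delta=\delta^{-10}\theta$, where
\begin{equation}\label{theta}
\theta_k=\frac{\beta_k(\delta)\,e^{-\gamma_k(\tau-\delta)}}{V_{ik}}\quad(k\in J),\qquad \theta_k=0\quad(k\notin J).
\end{equation}

\begin{thm}[Inversion formula]\label{t:inv}
As $\delta\to0$, uniformly in $u\in\UU$,
\begin{equation}\label{inv}
(Wv_\tau)_i=\frac{\delta\,V_{ii}}{2\Delta}\prod_{k\in J\setminus\{i\}}(\gamma_i-\gamma_k)\ \Big(2\Lambda^u(\lambda_\delta)-\Lambda^u(2\lambda_\delta)\Big)+O(\delta).
\end{equation}
In particular, $\mu^u=\mu^{u'}$ implies $u=u'$ almost everywhere on $(-\infty,0]$.
\end{thm}

\begin{cor}\label{c:poly}
For every $H\in C(\UU)$ and $\epsilon>0$ there are bounded Lipschitz readouts $f_1,\dots,f_d$ and a polynomial $\Pi$ such that
$\sup_{u\in\UU}|\Pi(F_{f_1}[u],\dots,F_{f_d}[u])-H(u)|<\epsilon$.
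\end{cor}

\begin{rmk}
Noise and nonlinearity are both needed. If $\sigma=0$ and the state at time $-1$ is given, then $h_0\in\RR^n$ depends continuously on the input on $[-1,0]$. By the Borsuk--Ulam theorem, every $(n+1)$-dimensional space of inputs contains two different inputs with the same $h_0$. If $a$ is constant, then $\mu^u$ depends on $u$ only through $v_0$.
\end{rmk}

Formula \eqref{inv} relies on rare events, so it is expensive to evaluate from samples. The next theorem shows that no method avoids a cost of this kind. Let
\[
\mathcal R_N(\tau)=\inf_{\hat v}\ \sup_{u\in\UU}\ \EE\,|\hat v-v_\tau|,
\]
where $\hat v$ ranges over measurable functions of $N$ independent samples from $\mu^u$.

\begin{thm}[Finite ensembles]\label{t:rate}
For every $\tau<0$ and all large $N$,
\[
(\log N)^{-n-1}\ \lesssim\ \mathcal R_N(\tau)\ \lesssim\ (\log N)^{-1/20}.
\]
The lower bound holds for every SRNN with $C\neq0$, without Assumption \ref{ass}.
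\end{thm}

\subsection{One SRNN as a Universal Kernel Machine}

The approximant in Corollary \ref{c:poly} is nonlinear in the ensemble averages, whereas a kernel machine must be linear in them. Consider the following network with a scalar input. Each neuron obeys $dh=(-\text{leak}\cdot h+\text{drive})\,dt+\sigma_0\,dB$, with its own Brownian motion.
\[
\begin{array}{l|l|l}
\text{neurons}&\text{leak rates}&\text{drive}\\\hline
D,\ X,\ Y&1,\ 2,\ 1&0\\
U^1,\ U^2&1,\ 2&u\\
A^+,\ A^-&1,\ 1&\tanh(D\pm1)\\
P^4,\ P^5&4,\ 5&\tanh(D+X)\\
Q^4,\ Q^5&4,\ 5&\tanh(D+X+Y+U^1-U^2)
\end{array}
\]
This is \eqref{sde} with $n=11$ and $a=\tanh$, and all entries of $W$, $b$ and $C$ lie in $\{0,\pm1\}$. For $m$ input channels, take one independent copy per channel.

\begin{thm}[Universality of a fixed network]\label{t:univ}
For this network, every $\sigma_0>0$ and every $M>0$, the following hold.
\begin{itemize}
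\item[(a)] If $\nu$ is a finite signed Borel measure on $\UU$ and $\int\mu^u\,\nu(du)=0$, then $\nu=0$.
\item[(b)] For every $H\in C(\UU)$ and $\epsilon>0$ there is a readout $f(h)=\sum_{j=1}^d\alpha_j\tanh(w_j\cdot h+b_j)$ such that $\sup_{u\in\UU}|F_f[u]-H(u)|<\epsilon$.
\end{itemize}
\end{thm}

Part (a) has a statistical meaning. If the input is a bounded random process independent of the noise, then the law of $h_0$ determines the law of that whole process.

\begin{cor}\label{c:kernel}
For this network the kernel
\[
\mathcal K(u,u')=\iint e^{-|h-h'|^2/2}\,\mu^u(dh)\,\mu^{u'}(dh')
\]
is universal, that is, its reproducing kernel Hilbert space is dense in $C(\UU)$.
\end{cor}

\section{Conclusion}\label{s:concl}

In a generic SRNN, noise attenuates the influence of the past without erasing any of it. The past can be read from the tails of the state distribution, with an accuracy that is polylogarithmic in the size of the ensemble. For one small network, the outputs alone already approximate every fading memory functional.

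Several questions remain open. The exponents in Theorem \ref{t:rate} do not match. Theorem \ref{t:inv} does not cover unbounded activations or networks with fewer than three leak rates. Theorem \ref{t:univ} gives no bound on the size of the readout, and its network has no feedback other than the leaks. We do not know whether it extends to almost every continuous-time SRNN of sufficient width.

\appendix
\section*{Supplementary Material (SM)}

\section{Preliminaries and Mathematical Formulation}

We use the following standard facts.

\emph{Cameron--Martin formula.} Let a process $Z$ and a variable $L$ be jointly centered Gaussian. Under the measure with density $e^{L-\operatorname{Var}(L)/2}$, the process $Z_s-\operatorname{Cov}(Z_s,L)$ has the original law of $Z$.

\emph{Fernique's theorem.} An almost surely finite measurable seminorm $\xi$ of a Gaussian process satisfies $\EE e^{\epsilon\xi^2}<\infty$ for some $\epsilon>0$.

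\emph{Quadratic phases} \cite[Ch.~VIII]{stein}. Let $\psi$ be a real quadratic polynomial with leading coefficient $p>0$ and critical point $x^*$. Let $f$ be Lipschitz on $[0,1]$. Then
\begin{equation}\label{vdc}
\Big|\int_If(x)e^{i\omega\psi(x)+i\zeta x}dx\Big|\lesssim(p\omega)^{-1/2}\big(\|f\|_\infty+\operatorname{Lip}f\big),
\end{equation}
uniformly over $\zeta\in\RR$ and intervals $I\subset[0,1]$. Now fix $\zeta$ and $I$ and let $\omega\to\infty$. If $x^*$ is interior to $I$, the integral equals
\[
(\pi/p\omega)^{1/2}e^{i\pi/4}f(x^*)e^{i\omega\psi(x^*)+i\zeta x^*}+o(\omega^{-1/2}).
\]
If $x^*\notin\bar I$, it is $o(\omega^{-1/2})$.

\begin{lem}\label{l:exist}
For each $u\in\UU$, equation \eqref{sde} has a solution with $\sup_{t\le0}\EE|h_t|^2<\infty$, and this solution is unique in law. It satisfies $h=Z+v+g$. The map $u\mapsto\mu^u$ is weakly continuous.
\end{lem}

\begin{proof}
Every transition kernel $P$ over a unit time interval satisfies $P|\cdot|^2\le\alpha|\cdot|^2+K$ with $\alpha<1$. Its density is bounded below on compact sets \cite{aronson}. All these constants are independent of $u$ and of the interval. By \cite[Theorem 1.3]{hm}, these two properties imply that $P$ contracts the distance $\int(1+\beta|h|^2)\,d|\mu-\mu'|$ by a factor $\bar\alpha<1$, where $\beta>0$ and $\bar\alpha$ depend only on the constants.

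Hence the marginals of the solution started from $0$ at time $-T$ converge as $T\to\infty$, uniformly in $u$. Their limits form the only consistent family with bounded second moments. Variation of constants gives \eqref{dec}.

For fixed $T$, weak$^*$ convergence of inputs implies uniform convergence of $\int_{-T}^tu_s\,ds$. By Gronwall's lemma, the solutions started at time $-T$ then converge pathwise. Continuity of $\mu^u$ follows because the limit in $T$ is uniform.
\end{proof}

\section{Proof of Main Results}

\subsection{Auxiliary Lemmas}

The first lemma describes the crossings. Its constants may depend on $\tau$ but not on $\delta$.

\begin{lem}\label{l:geom}
Let Assumption \ref{ass} hold, and define $p$ and $c$ by \eqref{pc} and \eqref{theta}. There is $T>0$ such that the following hold for small $\delta$.
\begin{itemize}
\item[(a)] $|p(s)|\lesssim e^{\gamma s}$ for $s\le0$, and $|c_j(s)|\gtrsim e^{\gamma s}$ for $s\le-T+1$ and all $j$.
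\item[(b)] Each $c_j$ has at most two real zeros. They lie at distance at least $\delta/2$ from each other and from $0$. On $[-T,0]$ we have $|c_j(s)|\gtrsim\delta\min\{1,\operatorname{dist}(s,c_j^{-1}(0))\}$.
\item[(c)] For $j\ne i$ we have $|\dot c_j|\gtrsim1$ at the zeros of $c_j$. The zeros of $c_i$ are $\tau$ and $\tau-2\delta$, and at both of them
\[
|\dot c_i|=\delta+O(\delta^2),\qquad p_i=\Big(V_{ii}\prod_{k\in J\setminus\{i\}}(\gamma_i-\gamma_k)\Big)^{-1}+O(\delta).
\]
\end{itemize}
\end{lem}

\begin{proof}
Write the conditions on $E_\delta$ as
\[
\tfrac12\big(E_\delta(\delta)+E_\delta(-\delta)\big)=0,\qquad \tfrac1{2\delta}\big(E_\delta(\delta)-E_\delta(-\delta)\big)=0,\qquad E_\delta''(0)=1.
\]
This linear system is smooth and even in $\delta$, and at $\delta=0$ it is a Vandermonde system. Hence
\[
\beta_k(\delta)=\prod_{l\in J\setminus\{k\}}(\gamma_k-\gamma_l)^{-1}+O(\delta^2).
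\]
We have
\[
c_j(s)=\sum_{k\in J}\frac{V_{jk}}{V_{ik}}\,\beta_k(\delta)\,e^{\gamma_k(s-\tau+\delta)} .
\]
The three coefficients are bounded and bounded away from zero. This gives (a) and confines all zeros to a fixed compact set. A nonzero sum of three real exponentials has at most two zeros, counted with multiplicity.

For $j=i$ we get $c_i(s)=E_\delta(s-\tau+\delta)$. This equals $(s-\tau)(s-\tau+2\delta)$ times a smooth nonvanishing function of $(s,\delta)$, whose value at $(\tau,0)$ is $1/2$. This proves the claims about $c_i$. The value of $p_i$ follows from the formula for $\beta_i$.

Let $j\neq i$, and suppose that for $\delta=0$ the function $c_j$ has a multiple zero at $\tau+s_0$. Then $c_j(s)$ is proportional to $E_0(s-\tau-s_0)$. So $V_{jk}/V_{ik}$ is proportional to $e^{-\gamma_ks_0}$ for $k\in J$, which contradicts Assumption \ref{ass}(c). Thus the zeros $t_0$ at $\delta=0$ are simple. For small $\delta$ they move to $t_0-\delta+O(\delta^2)$, and no others appear. This proves the remaining claims, including in the case $t_0=0$.
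\end{proof}

The second lemma is used for Theorem \ref{t:univ}. Call $\rho$ an \emph{edge function} on $(0,1]^2$ if there are entire functions $\rho_\pm$ such that
\[
\rho(x,y)=\rho_-(x/y)\ \text{ for }x<y,\qquad \rho(x,y)=\rho_+(y/x)\ \text{ for }y<x.
\]
It is continuous if $\rho_-(1)=\rho_+(1)$. Edge functions are closed under products, and under $x\partial_x$ and $y\partial_y$ taken off the diagonal.

\begin{lem}\label{l:osc}
For $j\le d$, let $f_j$ be Lipschitz on $[0,1]$. Let $\psi_j$ be a real quadratic polynomial with leading coefficient $p_j>0$ and critical point $x_j^*$. For edge functions $\rho_{jk}$, put
\[
\mathcal A(x)=\prod_jx_jf_j(x_j)\prod_{j<k}\rho_{jk}(x_j,x_k),\qquad
I(\omega)=\int_{(0,1]^d}\mathcal A(x)\,e^{i\omega\sum_j\psi_j(x_j)}dx .
\]
\begin{itemize}
\item[(a)] $I(\omega)=O\big(\omega^{-d/2}(\log\omega)^{d^2}\big)$ as $\omega\to\infty$.
\item[(b)] If all $\rho_{jk}$ are continuous, then $I(\omega)=O(\omega^{-d/2})$. If moreover each $x_j^*$ is zero or irrational, then
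\[
\omega^{d/2}I(\omega)=\mathcal A(x^*)\prod_j(\pi/p_j)^{1/2}e^{i\pi/4}e^{i\omega\psi_j(x_j^*)}+o(1),
\]
where $\mathcal A(x^*)$ is read as $0$ when $x^*\notin(0,1)^d$.
\end{itemize}
The $O$-constants depend on the $f_j$ only through their sup and Lipschitz norms.
\end{lem}

\begin{proof}
(b) Partition $(0,1]^d$ into the dyadic boxes $\prod_j(2^{-n_j-1},2^{-n_j}]$. On each box write $x_j=2^{-n_j}z_j$. If $n_j\ne n_k$, the order of $x_j$ and $x_k$ is fixed on the box. Then $\rho_{jk}$ is smooth in $z\in[1/2,1]^d$, with derivative bounds independent of the box. If $n_j=n_k$, continuity gives $\rho_{jk}=\rho'+|z_j-z_k|\rho''$, where $\rho'$ and $\rho''$ are smooth functions of $z$ independent of the box.

A smooth function on a cube extends to a smooth periodic function, and $|t|$ has an absolutely convergent Fourier series on $[-1,1]$. The factor $\prod_jx_j$ contributes the summable weight $2^{-\sum n_j}$. Therefore
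\begin{equation}\label{atoms}
\prod_jx_j\prod_{j<k}\rho_{jk}=\sum_\ell\alpha_\ell\,e^{i\zeta_\ell\cdot x}\,\mathbf 1_{B_\ell}(x),\qquad\sum_\ell|\alpha_\ell|<\infty,
\end{equation}
with dyadic boxes $B_\ell$ and $\zeta_\ell\in\RR^d$. Each term gives a product of one-dimensional integrals, so \eqref{vdc} proves the bound. No $x_j^*$ is an endpoint of one of the dyadic intervals. The asymptotic formula thus follows term by term, with dominated convergence in $\ell$.

(a) Every edge function is a continuous one plus a multiple of $\mathbf 1_{x<y}$. Expand the product accordingly. Replace each $\mathbf 1_{x_j<x_k}$ by $T_K(x_k-x_j)$, where $T_K$ is the $K$th Fej\'er mean of the $2$-periodic function that equals $\mathbf 1_{t>0}$ on $(-1,1)$. We have $0\le T_K\le1$, the $L^1$ error is $O(K^{-1/2})$, and the Fourier coefficients have absolute sum $O(\log K)$. For $K=\lceil\omega^d\rceil$, the replacement changes $I$ by $O(\omega^{-d/2})$. After it, \eqref{atoms} holds with $\sum|\alpha_\ell|=O((\log\omega)^{d^2})$, and we apply \eqref{vdc}.
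\end{proof}

\subsection{Proof of Theorem \ref{t:inv} and Corollary \ref{c:poly}}

We prove \eqref{formal} for the vector \eqref{theta}, with an error bounded uniformly in small $\delta$, in $R\ge\delta^{-10}$ and in $u$. Assumption \ref{ass}(a) gives
\begin{gather}
\int_\RR\big(a(x+y)-a(x)\big)dx=\Delta\,y,\qquad
\int_\RR\sup_{|y'|\le|y|}|a(x+y')-a(x)|\,dx\lesssim|y|,\label{a1}\\
|a(x+y)-a(x)|\lesssim\min\{1,(1+|y|)^2/x^2\}.\label{a2}
\end{gather}

\emph{Step 1: tilting.} Let $\tilde\EE$ denote expectation under the probability measure with density proportional to $e^{R\theta\cdot Z_0}$. For $s\le0$ we have $\EE Z_sZ_0^T=Se^{\Gamma s}$. So under the new measure, $\tilde Z_s=Z_s-RSp(s)$ has the original law of $Z$. Write
\[
Wh_s+b=Rc(s)+Y_s,\qquad Y=W(\tilde Z+v+g)+b,
\]
and put
\[
D_j(s)=a\big(Rc_j(s)+Y_{j,s}\big)-a\big(Rc_j(s)\big),\qquad A=R\sum_j\int_{-\infty}^0p_j(s)D_j(s)\,ds .
\]
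By \eqref{dec},
\begin{equation}\label{tilt}
\log\Phi^u(R\theta)=K_1+R\,\theta\cdot v_0+\log\tilde\EE e^{A},
\end{equation}
where $K_1$ does not depend on $u$.

We estimate $A$ path by path, in terms of two random variables. The first is
\[
\xi=1+\|\tilde Z\|_{C^{1/3}[-T,0]},
\]
where the H\"older norm includes the sup norm. Note that $\|Y\|_{C^{1/3}[-T,0]}\lesssim\xi$. With $x_s=Re^{\gamma s}$, the second is
\[
\eta=\int_{-\infty}^{-T}\min\{x_s,x_s^{-1/2}\}\,(1+|\tilde Z_s|)^{3/2}\,ds .
\]

\emph{Step 2: away from the crossings.} A \emph{crossing} is a pair $(j,t)$ with $t<0$ and $c_j(t)=0$. Its \emph{window} is $[t-w,t+w]$, where $w=\delta^6$. Note that $R\delta^2w\ge\delta^{-2}$. Let $\mathcal O_j$ be the complement in $(-\infty,0]$ of the windows of neuron $j$.

By Lemma \ref{l:geom}(b), the integral of $c_j^{-2}$ over $\mathcal O_j\cap[-T,0]$ is $O(\delta^{-2}w^{-1})$. On this set, \eqref{a2} gives $|D_j|\lesssim\xi^2/(Rc_j)^2$. For $s<-T$, Lemma \ref{l:geom}(a) and \eqref{a2} give
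\[
|D_j(s)|\lesssim\min\big\{1,\big((1+|\tilde Z_s|)/x_s\big)^{3/2}\big\}.
\]
Hence
\begin{equation}\label{outside}
R\int_{\mathcal O_j}e^{\gamma s}|D_j(s)|\,ds\lesssim\frac{\xi^2}{R\delta^2w}+\eta\le\delta^2\xi^2+\eta .
\end{equation}

\emph{Step 3: at a crossing.} Let $\kappa_{j,t}=\Delta\,p_j(t)/|\dot c_j(t)|$, which is $O(1/\delta)$. On the window we have $|\dot c_j|\gtrsim\delta$, so we may substitute $x=Rc_j(s)$:
\[
R\int_{t-w}^{t+w}p_jD_j\,ds=\int\frac{p_j(s)}{|\dot c_j(s)|}\big(a(x+Y_{j,s})-a(x)\big)\,dx .
\]
The range of $x$ contains a symmetric interval of length $\gtrsim R\delta w$. We make three replacements.
\begin{itemize}
\item Replacing $Y_{j,s}$ by $Y_{j,t}$ costs $O(\xi w^{1/3}/\delta)=O(\delta\xi)$, by \eqref{a1}.
\item Freezing $p_j/|\dot c_j|$ at $s=t$ costs $O(\xi w/\delta^2)=O(\delta^4\xi)$, again by \eqref{a1}.
\item Extending the integral to $\RR$ costs $O(\xi^2/(R\delta^2w))=O(\delta^2\xi^2)$, by \eqref{a2}.
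\end{itemize}
So the window contributes $\kappa_{j,t}Y_{j,t}+O(1+\delta^2\xi^2)$ to $A$.

The value $Y_{j,t}$ still contains the recurrent feedback $g_t$. Define the deterministic path $\bar g_t=\int_{-\infty}^te^{-\Gamma(t-s)}a(Rc(s))\,ds$, which does not depend on $u$. For $t\in[-T,0]$, \eqref{outside} gives
\[
|g_t-\bar g_t|\lesssim\sum_j\int_{-\infty}^0e^{\gamma s}|D_j(s)|\,ds\lesssim w+R^{-1}(\delta^2\xi^2+\eta).
\]
There are at most $2n$ crossings. Summing over them, we obtain
\begin{equation}\label{lin}
A=L+\sum_{(j,t)}\kappa_{j,t}\big(Wv_t+W\bar g_t+b\big)_j+\mathcal E,
\end{equation}
where
\[
L=\sum_{(j,t)}\kappa_{j,t}(W\tilde Z_t)_j,\qquad|\mathcal E|\lesssim1+\delta^2\xi^2+\eta .
\]

\emph{Step 4: a second tilt.} The variable $L$ is centered Gaussian, and its variance does not depend on $u$. Let $\EE'$ denote expectation after a further tilt by $e^L$. Then $\tilde Z=Z'+\zeta$, where $Z'$ has the original law of $Z$ and $\zeta_s=\operatorname{Cov}(\tilde Z_s,L)$. All crossings lie in $[-T,0]$, so
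\[
|\zeta_s|\lesssim e^{\gamma s}/\delta=x_s/(R\delta),\qquad\operatorname{Lip}\zeta\lesssim1/\delta.
\]
Define $\xi'$ and $\eta'$ from $Z'$ as in Step 1. Then $\delta\xi\lesssim1+\delta\xi'$, and
\[
\eta\lesssim\eta'+(R\delta)^{-3/2}\int_{-\infty}^0x_s\,ds\lesssim\eta'+R^{-1/2}\delta^{-3/2}\lesssim\eta'+1 .
\]
Thus $|\mathcal E|\le K(1+\delta^2\xi'^2+\eta')$ for a constant $K$.

By Fernique's theorem, $\EE'e^{2K\delta^2\xi'^2}\lesssim1$ for small $\delta$. The weight $\min\{x_s,x_s^{-1/2}\}$ has integral at most $3/\gamma$. Jensen's inequality and stationarity therefore give
\[
\EE'e^{2K\eta'}\le\EE\exp\big((6K/\gamma)(1+|Z_0|)^{3/2}\big)<\infty .
\]
By the Cauchy--Schwarz inequality, $\EE'e^{|\mathcal E|}\lesssim1$. Since $\EE'e^{\mathcal E}\,\EE'e^{-\mathcal E}\ge1$, we get $\log\EE'e^{\mathcal E}=O(1)$. Now \eqref{tilt} and \eqref{lin} yield
\[
\log\Phi^u(R\theta)=K_2+R\,\theta\cdot v_0+\sum_{(j,t)}\kappa_{j,t}(Wv_t)_j+O(1),
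\]
where $K_2$ does not depend on $u$. Subtracting the case $u=0$ proves \eqref{formal}.

\emph{Step 5: conclusion.} Apply \eqref{formal} with $R=\delta^{-10}$ and with $R=2\delta^{-10}$. The numbers $\kappa_{j,t}$ do not depend on $R$, so
\[
2\Lambda^u(\lambda_\delta)-\Lambda^u(2\lambda_\delta)=\sum_{(j,t)}\kappa_{j,t}(Wv_t)_j+O(1).
\]
By Lemma \ref{l:geom}(c), the terms with $j\ne i$ are $O(1)$. Since $v$ is Lipschitz, the two terms with $j=i$ add up to
\[
\frac{2\Delta\,(Wv_\tau)_i}{\delta\,V_{ii}\prod_{k\in J\setminus\{i\}}(\gamma_i-\gamma_k)}+O(1).
\]
This proves \eqref{inv}. As $i$ and $\tau$ are arbitrary and $W$ is invertible, $\mu^u$ determines $v$. It therefore determines $Cu$, and hence $u$.

For the corollary, the functionals $F_f$ with $f$ bounded and Lipschitz are continuous by Lemma \ref{l:exist}. We have just shown that they separate the points of $\UU$. The Stone--Weierstrass theorem applies. \qed

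\subsection{Proof of Theorem \ref{t:rate}}

\emph{Upper bound.} Let $\hat\Phi(\lambda)$ be the empirical mean of $e^{\lambda\cdot h}$. Since $h_0-Z_0$ is bounded, there is a constant $K$ such that
\[
\operatorname{Var}\frac{\hat\Phi(\lambda)}{\Phi^u(\lambda)}\le\frac{\Phi^u(2\lambda)}{N\,\Phi^u(\lambda)^2}\le\frac{e^{K(1+|\lambda|^2)}}N .
\]
Choose $\delta^{-10}=\epsilon\sqrt{\log N}$ with a small constant $\epsilon$. Then this variance is $O(N^{-1/2})$ at the $2n$ points $\lambda$ that \eqref{inv} uses for $i=1,\dots,n$. With probability $1-O(N^{-1/2})$, all these ratios lie in $[1/2,3/2]$. On this event, replacing $\Phi^u$ by $\hat\Phi$ changes \eqref{inv} by $O(\delta)$. Apply $W^{-1}$, and project the result onto a ball that contains all possible values of $v_\tau$. The risk is $O(\delta+N^{-1/2})=O((\log N)^{-1/20})$.

\emph{Lower bound.} Let $\|\cdot\|$ be the total variation norm and $P_t$ the transition kernel with zero input. For $t\le1$,
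\begin{equation}\label{smooth}
\|P_t(x,\cdot)-P_t(x',\cdot)\|\lesssim|x-x'|/\sqrt t .
\end{equation}
Indeed, suppose that $h$ starts from $x$ at time $0$. Then $h_s+(1-s/t)(x'-x)$ starts from $x'$, ends at $h_t$, and solves the equation with an extra drift of size $O(|x-x'|/t)$. Girsanov's theorem and Pinsker's inequality give \eqref{smooth}.

Put $K=\lceil2\log_2N\rceil$ and $t=|\tau|/(2K)$, and let $s_k=\tau/2+kt$ for $0\le k\le K$. By \eqref{dec}, there is a ball of radius $O(\sqrt{\log N})$ that contains $h_s$ with probability at least $1-N^{-2}$, for each $s$ and $u$. Cover this ball by disjoint cubes, small enough that the left side of \eqref{smooth} is at most $1$ within each cube. This takes $O((\log N)^n)$ cubes. Let $d$ be $K$ times their number, so that $d\lesssim(\log N)^{n+1}$.

Split $[\tau,\tau/2]$ into $d+1$ intervals of equal length $\ell$, and choose a coordinate vector $e$ with $Ce\neq0$. For $z$ on the boundary of $[-1,1]^{d+1}$, let $u^z$ equal $Mz_je$ on the $j$th interval and vanish outside $[\tau,\tau/2]$. Consider the $d$ probabilities of the cubes at times $s_0,\dots,s_{K-1}$. By Girsanov's theorem they depend continuously on $z$. By the Borsuk--Ulam theorem, there is a $z$ for which they all agree under $u^z$ and $-u^z$.

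Let $\pi_k$ be the difference between the two laws of $h_{s_k}$. Its restriction to each cube has total mass zero, so $P_t$ at least halves the norm of that restriction. Hence
\[
\|\pi_{k+1}\|\le\tfrac12\|\pi_k\|+2N^{-2},\qquad\text{and so}\qquad\|\pi_K\|\le6N^{-2}.
\]

Integrate $\dot v=-\Gamma v+Cu^z$ over an interval with $|z_j|=1$. This shows that $|v_{\tau'}|\gtrsim\ell$ for some $\tau'\in[\tau,\tau/2]$. Shift $u^z$ into the past by $\tau'-\tau$, padding with zeros, and call the result $u$. This applies $P_{\tau'-\tau}$ to both snapshots, so $\|\mu^u-\mu^{-u}\|\le6N^{-2}$.

The laws of $N$ samples under $u$ and $-u$ therefore differ by at most $6/N$. The two values of $v_\tau$ differ by $\gtrsim\ell\gtrsim(\log N)^{-n-1}$. By Le Cam's two-point argument, $\mathcal R_N(\tau)\gtrsim\ell$. \qed

\subsection{Proof of Theorem \ref{t:univ} and Corollary \ref{c:kernel}}

\emph{Reductions.} We first show that (a) implies (b). By the Hahn--Banach theorem, it suffices to show that a measure $\nu$ which annihilates all the outputs in (b) is zero. The measure $\mu=\int\mu^u\nu(du)$ annihilates every function $\tanh(w\cdot h+b)$. Taking $w=0$ shows that its total mass is zero. Scaling $(w,b)$ to infinity then shows that $\mu\{w\cdot h+b>0\}=0$, for each $w$ and all but countably many $b$. So all one-dimensional projections of $\mu$ vanish. Hence $\mu=0$, and (a) gives $\nu=0$.

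Next, it suffices to treat $m=1$. A product of outputs of the independent copies is an output of the whole network, with a bounded continuous readout. By (b) for $m=1$, these products span a dense subspace of $C(\UU)$. This gives (a), and hence (b), for every $m$.

So let $m=1$ and $\int\mu^u\nu(du)=0$. Define
\[
y_t=\int_{-\infty}^t\big(e^{-(t-s)}-e^{-2(t-s)}\big)u_s\,ds .
\]
The functions $y,\dot y,\ddot y$ are bounded uniformly over $\UU$, and $u=\ddot y+3\dot y+2y$. We will prove that
\begin{equation}\label{goal}
\int e^{2y_{s_1}}\cdots e^{2y_{s_r}}\,\nu(du)=0\qquad\text{for all }r\ge0\text{ and }s_1,\dots,s_r\le0 .
\end{equation}
These integrands span a unital subalgebra of $C(\UU)$ that separates points, so \eqref{goal} implies $\nu=0$. The case $r=0$ follows by taking total masses. Fix $r\ge1$.

\emph{Step 1: exponential readouts.} Put $G=Y+U^1-U^2-y$. The processes $D$, $X$ and $G$ are independent, stationary, centered and Gaussian, and they do not depend on $u$. Let $\chi(z)=z/(1+z)$, so that $\tanh x=2\chi(e^{2x})-1$. For a path $\kappa$ and real numbers $\alpha,\beta$, define
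\begin{align*}
P[\kappa]&=\int_{-\infty}^0(e^{4s}-e^{5s})\,\chi\big(\exp(2\kappa_s+2X_s+\alpha e^{2s})\big)\,ds,\\
Q[\kappa]&=\int_{-\infty}^0(e^{4s}-e^{5s})\,\chi\big(\exp(2\kappa_s+2X_s+2G_s+2y_s+\alpha e^{2s}+\beta e^s)\big)\,ds .
\end{align*}
For a linear combination $\Theta$ of $\tanh(\cdot+1)$ and $\tanh(\cdot-1)$, let $\Psi=\int_{-\infty}^0e^s\Theta(D_s)\,ds$.

Take $\alpha=\beta=0$ for a moment. Up to additive constants and Gaussian terms, $P^4_0-P^5_0$ equals $2P[D]$, $Q^4_0-Q^5_0$ equals $2Q[D]$, and a linear combination of $A_0^\pm$ equals $\Psi$. The Gaussian terms come from the noises of these six neurons, which feed no other neuron. In an exponential moment they contribute a positive factor that does not depend on $u$. Since $\int\Phi^u(\lambda)\nu(du)=0$ for all $\lambda$, we obtain
\[
\int\EE\exp\big(t\Psi+t_1P[D]+t_2Q[D]+t_3X_0+t_4Y_0\big)\,\nu(du)=0
\]
for all real $t,t_1,\dots,t_4$. Differentiate $r$ times in each of $t_1$ and $t_2$ at zero. By the Cameron--Martin formula, $t_3$ and $t_4$ shift $X_s$ and $Y_s$ by arbitrary multiples of $e^{2s}$ and $e^s$, respectively. Hence
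\begin{equation}\label{mom}
\int\EE\big[e^{t\Psi}P[D]^rQ[D]^r\big]\,\nu(du)=0\qquad\text{for all }t,\alpha,\beta\in\RR .
\end{equation}

\emph{Step 2: freezing $D$.} Given a constant $\kappa\in\RR$, choose
\[
\Theta(z)=\frac{\tanh(z+1)}{\cosh^2(\kappa-1)}-\frac{\tanh(z-1)}{\cosh^2(\kappa+1)} .
\]
The ratio $\cosh(z-1)/\cosh(z+1)$ is strictly decreasing. So $\Theta$ is strictly increasing for $z<\kappa$ and strictly decreasing for $z>\kappa$. The law of $D$ on any finite interval has full support, and therefore the essential supremum of $\Psi$ is $\Theta(\kappa)$.

Under the probability measure with density proportional to $e^{t\Psi}$, the mean of $\Theta(\kappa)-\Psi$ thus tends to zero as $t\to\infty$. The law of $(X,G)$ is unchanged. For every $\epsilon>0$,
\[
\big|P[D]^rQ[D]^r-P[\kappa]^rQ[\kappa]^r\big|\lesssim\int_{-\infty}^0e^s\min\{1,|D_s-\kappa|\}\,ds
\le\epsilon+\frac{\Theta(\kappa)-\Psi}{\Theta(\kappa)-\max_\pm\Theta(\kappa\pm\epsilon)} .
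\]
Divide \eqref{mom} by $\EE e^{t\Psi}$, let $t\to\infty$, and then let $\epsilon\to0$. We get
\begin{equation}\label{frozen}
\int\EE\big[P[\kappa]^rQ[\kappa]^r\big]\,\nu(du)=0\qquad\text{for all }\kappa,\alpha,\beta\in\RR .
\end{equation}

\emph{Step 3: harmonics.} All derivatives of $\chi$ are bounded on $[0,\infty)$, and Gaussian variables have all exponential moments. So the left side of \eqref{frozen} is a smooth function of $z=e^{2\kappa}$ on $[0,\infty)$, and it may be differentiated under the integrals. Its Taylor coefficients at $z=0$ vanish. The Taylor series of $\chi$ is $\sum_{k\ge1}(-1)^{k-1}z^k$. Thus, for every integer $q$,
\begin{equation}\label{harm}
\sum_{k,l}\int J_{k,l}\,\nu(du)=0 .
\end{equation}
The sum runs over $k,l\in\{1,2,\dots\}^r$ with $\sum_j(k_j+l_j)=q$. After the substitution $x=e^s$,
\[
J_{k,l}=\int_{(0,1]^{2r}}\EE\Big[e^{\sum_j\Xi_j(\log x_j)}\Big]\prod_{j=1}^{2r}\varphi_j(x_j)\,e^{\vartheta_j(x_j)}\,dx,
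\]
where, for $1\le j\le r$,
\[
\begin{array}{lll}
\Xi_j=2k_jX,&\varphi_j=x^3(1-x),&\vartheta_j=k_j\alpha x^2,\\[2pt]
\Xi_{r+j}=2l_j(X+G),\quad&\varphi_{r+j}=x^3(1-x)e^{2l_jy_{\log x}},\quad&\vartheta_{r+j}=l_j(\alpha x^2+\beta x).
\end{array}
\]

The finite sum \eqref{harm} is an entire function of $(\alpha,\beta)$, so it also vanishes for complex values. Fix an irrational $L>1$, and take $\alpha=i\omega$ and $\beta=-2i\omega L$ with $\omega>0$. Then $\vartheta_j=i\omega\psi_j$ for all $j\le 2r$, where
\[
\psi_j=k_jx^2,\qquad\psi_{r+j}=l_j(x^2-2Lx)\qquad(1\le j\le r).
\]
The Gaussian expectation equals a positive constant times $\prod_{j<j'}\rho_{jj'}(x_j,x_{j'})$. Each factor has the form
\[
\rho(x,x')=\exp(\mathsf a\,\varrho+\mathsf b\,\varrho^2),\qquad\varrho=\frac{\min(x,x')}{\max(x,x')},\qquad\mathsf a\ge0,\quad\mathsf b>0 .
\]
It is a positive continuous edge function. We have $\mathsf b>0$ because every $\Xi_j$ contains $X$.

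\emph{Step 4: the noise pairs the harmonics.} Let $\phi_j=\varphi_j/\psi_j'$. This function vanishes at $1$ and is $O(x^2)$ at $0$. On $(0,1)$ it is positive for $j\le r$ and negative for $j>r$. Since $y,\dot y,\ddot y$ are bounded, both $\phi_j'$ and $\phi_j/x$ are of the form $x$ times a Lipschitz function, with norms bounded over $\UU$. One integration by parts in each variable shows that $J_{k,l}$ is a positive constant times
\begin{equation}\label{ibp}
(-1)^r\omega^{-2r}\int e^{i\omega\sum_j\psi_j(x_j)}\,\partial_1\cdots\partial_{2r}\Big[\prod_j\phi_j\prod_{j<j'}\rho_{jj'}\Big]\,dx .
\end{equation}

The derivative is taken in the sense of distributions. A factor $\rho$ is differentiated at most once in each of its two variables. Its derivative in $x$ is $1/x$ times an edge function. As a function of $\log(x/x')$ it has a kink at zero, and so
\[
\partial_x\partial_{x'}\rho=\frac{\text{an edge function}}{xx'}+\frac{2(\mathsf a+2\mathsf b)e^{\mathsf a+\mathsf b}}{x}\,\delta_0(x-x').
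\]
Each variable is differentiated only once. Hence, in each term of the Leibniz expansion, the Dirac factors sit on disjoint pairs of variables. To justify \eqref{ibp} and this expansion, mollify each $\rho$ in the variable $\log(x/x')$. The boundary terms vanish because the $\phi_j$ do. Then pass to the limit by dominated convergence. The other edge factors are bounded, and their discontinuities meet the support of the Dirac factors in a null set.

Consider a term with $e$ Dirac factors, and integrate these out. The result is an integral as in Lemma \ref{l:osc}, in dimension $d=2r-e$. A merged pair $\{j,j'\}$ has phase $\psi_j+\psi_{j'}$, and its amplitude is a positive multiple of $\phi_j\phi_{j'}/x$. If $e<r$, the integral is $o(\omega^{-r/2})$ by Lemma \ref{l:osc}(a).

If $e=r$, all the derivatives have been used. The remaining edge functions are then continuous and positive, and Lemma \ref{l:osc}(b) applies. A pair within $\{1,\dots,r\}$ has critical point $0$, and a pair within $\{r+1,\dots,2r\}$ has critical point $L>1$. Terms with such pairs are $o(\omega^{-r/2})$. Each of the other terms pairs $j$ with $r+\pi(j)$, for a permutation $\pi$. With $p_j=k_j+l_{\pi(j)}$, the critical point of the $j$th pair is the irrational number $x_j^*=Ll_{\pi(j)}/p_j$, and its critical value is $-L^2l_{\pi(j)}^2/p_j$. The $r$ negative amplitudes cancel the sign $(-1)^r$ in \eqref{ibp}.

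Multiply \eqref{harm} by $\omega^{5r/2}e^{-i\pi r/4}$, and use dominated convergence in $u$. As $\omega\to\infty$,
\begin{equation}\label{trig}
\sum_{k,l,\pi}K_{k,l,\pi}\,\exp\Big(-i\omega L^2\sum_{j=1}^r\frac{l_{\pi(j)}^2}{p_j}\Big)\int\prod_{j=1}^r\exp\big(2l_{\pi(j)}\,y_{\log x_j^*}\big)\,\nu(du)\ \longrightarrow\ 0 .
\end{equation}
The sum is over the triples with all $x_j^*<1$. The constants $K_{k,l,\pi}$ are positive and do not depend on $\omega$. If a trigonometric polynomial tends to zero at infinity, then the total coefficient of each of its frequencies is zero.

\emph{Step 5: isolating one frequency.} Choose distinct primes $q_1,\dots,q_r>L$, and take $q=\sum_jq_j$. Consider the terms of \eqref{trig} for which
\begin{equation}\label{freq}
\sum_j\frac{l_{\pi(j)}^2}{p_j}=\sum_j\frac1{q_j}.
\end{equation}
Each chosen prime divides the reduced denominator of the right side, so it divides some $p_j$. Assign it to one such index $j$. Each $p_j\ge2$ is a multiple of the product of the primes assigned to it. Hence $p_j$ is at least their sum, and equality forces $p_j$ to be a single assigned prime. Since $\sum_jp_j=q=\sum_jq_j$, equality holds for every $j$. So the $p_j$ are a permutation of the $q_j$, and \eqref{freq} then forces all $l_j=1$.

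Such terms do occur, for instance with $k_j=q_j-1$ and $l_j=1$. All of them have positive constants and contain the same integral. Therefore
\[
\int\prod_{j=1}^r\exp\big(2y_{\log(L/q_j)}\big)\,\nu(du)=0 .
\]
Given distinct $s_1,\dots,s_r<0$, let $q_j$ be the least prime above $Le^{-s_j}$, and let $L\to\infty$ through irrational values. By the prime number theorem, $\log(L/q_j)\to s_j$. In particular the $q_j$ are eventually distinct. This proves \eqref{goal} for distinct negative times, and continuity gives it for all times. Theorem \ref{t:univ} follows.

For the corollary, $\mathcal K$ is positive semidefinite, and it is continuous by Lemma \ref{l:exist}. Suppose that $\nu$ annihilates $\mathcal K(\cdot,u')$ for every $u'$, and put $\mu=\int\mu^u\nu(du)$. Then
\[
0=\iint\mathcal K\,d\nu\,d\nu=(2\pi)^{-n/2}\int|\hat\mu(\zeta)|^2e^{-|\zeta|^2/2}\,d\zeta .
\]
So $\mu=0$, and $\nu=0$ by part (a). The Hahn--Banach theorem gives the density. \qed

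\begin{thebibliography}{99}\small

\bibitem{aor} A.~\'Alvarez-L\'opez, J.-P.~Ortega and F.~Rossmannek. Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242, 2026.

\bibitem{aronson} D.~G.~Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22, 1968.

\bibitem{boyd} S.~Boyd and L.~O.~Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Trans. Circuits Syst.} 32, 1985.

\bibitem{cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems} 2, 1989.

\bibitem{atom} P.~J.~Ehlers, P.~H.~Nguyen, K.~Sinha, N.~Daigle, T.~W.~Sawyer, H.~I.~Nurdin and D.~Soh. A single atom in front of a mirror is a universal reservoir computer. arXiv:2608.10382, 2026.

\bibitem{ens} P.~J.~Ehlers, H.~I.~Nurdin and D.~Soh. Stochastic reservoir computers. arXiv:2405.12382, 2024.

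\bibitem{enss} V.~Enss and R.~Weder. The geometrical approach to multidimensional inverse scattering. \emph{J. Math. Phys.} 36, 1995.

\bibitem{go21} L.~Gonon and J.-P.~Ortega. Fading memory echo state networks are universal. \emph{Neural Networks} 138, 2021.

\bibitem{go18} L.~Grigoryeva and J.-P.~Ortega. Echo state networks are universal. \emph{Neural Networks} 108, 2018.

\bibitem{hm} M.~Hairer and J.~C.~Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.

\bibitem{hu} F.~Hu et al. Tackling sampling noise in physical systems for machine learning applications: fundamental limits and eigentasks. \emph{Phys. Rev. X} 13, 2023.

\bibitem{krs} H.~Koch, A.~R\"uland and M.~Salo. On instability mechanisms for inverse problems. \emph{Ars Inveniendi Analytica}, 2021.

\bibitem{lim} S.~H.~Lim. Understanding recurrent neural networks using nonequilibrium response theory. \emph{J. Mach. Learn. Res.} 22, 2021. arXiv:2006.11052.

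\bibitem{maass} W.~Maass, T.~Natschl\"ager and H.~Markram. Real-time computing without stable states: a new framework for neural computation based on perturbations. \emph{Neural Computation} 14, 2002.

\bibitem{mandache} N.~Mandache. Exponential instability in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems} 17, 2001.

\bibitem{erc} Y.~Nakamura, T.~Kubota, Y.~Imai, S.~Tsunegi, H.~Notsu and K.~Nakajima. Ensemble reservoir computing for physical systems. arXiv:2601.21807, 2026.

\bibitem{polloreno} A.~M.~Polloreno. Restrictions on physical stochastic reservoir computers. arXiv:2307.14474, 2023.

\bibitem{stein} E.~M.~Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.

\bibitem{stocks} N.~G.~Stocks. Suprathreshold stochastic resonance in multilevel threshold systems. \emph{Phys. Rev. Lett.} 84, 2000.

\bibitem{sugiura} S.~Sugiura, R.~Ariizumi, T.~Asai and S.~Azuma. Existence of reservoir with finite-dimensional output for universal reservoir computing. \emph{Scientific Reports} 14, 2024.

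\end{thebibliography}

\end{document}
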